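# Sampling the Surface of a Convex Body with Few Interior Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to generate a random point on the surface of a convex body $K\subset\mathbb R^d$, given a membership oracle and a black box that produces uniform points of $K$. The diffusion algorithm of Narayanan and Niyogi reaches variation distance $\epsilon$ with $O^*(d/\epsilon)$ oracle calls per sample. We have three results. First, $O(1/\epsilon)$ calls suffice, independently of the dimension. Second, $\sqrt d\,\mathrm{polylog}(d/\epsilon)$ calls suffice. Both bounds hold for every convex body. After the usual preprocessing, the second algorithm yields a surface point with $d^2\,\mathrm{polylog}(d/\epsilon)$ membership queries and no black box, matching the known cost of an interior point. Third, every algorithm needs $\Omega(\min\{1/\epsilon,(d/\log d)^{1/4}\})$ calls, so the first bound is optimal in high dimension.

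## 1 Introduction

Random points on the boundary of a convex set are used in goodness-of-fit tests, in the detection of redundant linear constraints, and in the study of metabolic networks [22, 6, 14]. The corresponding question for the interior is well understood. A body given by a membership oracle can be rounded, with constant success probability, using about $d^3$ queries [19]. From a warm start, a point of a rounded body then costs $d^2\,\mathrm{polylog}(d/\epsilon)$ queries [17].

The surface is harder to handle, partly because rounding distorts surface measure. One approach is to run a Markov chain on the boundary, such as shake-and-bake [6]. The mixing bounds of Dieker and Vempala [9] and of Mangoubi and Smith [20] require bounded curvature, which excludes polytopes. The recent billiard chain of [14] applies to polytopes but comes without a rate.

The other approach, due to Narayanan and Niyogi [22] and based on [3], adds Gaussian noise to an interior point and reports where the resulting segment leaves the body. Their main theorem gives $O^*(d/\epsilon)$ oracle calls per sample. This meant $O^*(d^4/\epsilon)$ membership queries at the time, and means $O^*(d^3/\epsilon)$ with the interior sampler of [17]. To our knowledge it is the best published guarantee for general convex bodies, and it is the theorem we improve. We do not consider the non-convex hypersurfaces also treated in [22].

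### 1.1 Summary of Main Results

(i) With a suitable time constant, the diffusion step of [22] needs only $O(1/\epsilon)$ calls (Theorem 1). The time constant is found once per body, by a search over $O(\log\log(R/r))$ values, where $R/r$ is the aspect ratio. The error of the step comes entirely from short chords, and concavity makes these rare.

(ii) Our main result (Theorem 2) is an algorithm that makes $\sqrt d\,\mathrm{polylog}(d/\epsilon)$ calls. One might try to correct the bias in (i) by weighting each chord by the reciprocal of its length, but these weights are unbounded. Instead, whenever we meet a moderately short chord, we run a second diffusion on the space of parallel chords, which supplies the missing ones. Corollary 1 deduces the bound of $d^2\,\mathrm{polylog}(d/\epsilon)$ membership queries.

(iii) Every algorithm needs $\Omega(\min\{1/\epsilon,(d/\log d)^{1/4}\})$ calls (Theorem 3). Thus (i) is optimal for $\epsilon\ge(\log d/d)^{1/4}$, and some power of $d$ in (ii) is unavoidable. The best power lies between $1/4$ and $1/2$, and we do not determine it.

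Several tools are borrowed. The second diffusion uses the kernel of the proximal sampler [18, 8], which we analyze by stochastic localization [11, 10] and displacement interpolation [21]. We implement it with the penalty of Applegate and Kannan [1] and a version of the sampler of Gopi, Lee and Liu [13].

### 1.2 Notation

Let $d\ge2$ and $0<\epsilon\le1/2$. The convex body $K$ satisfies $B_r\subseteq K\subseteq B_R$, where the balls are centred at the origin and $r,R$ are known. Its volume is $V$, its surface area is $S$, and $\tilde\lambda$ is the uniform probability measure on $\partial K$. The letters $C,c$ denote positive absolute constants, and $O^*$ hides powers of $\log(d/\epsilon)$.

The black box $\mathcal B$ returns independent uniform points of $K$. A *call* is a use of $\mathcal B$ or of the membership oracle. As in [22], we count only calls, and an algorithm specifies its sample by a segment that starts in $K$ and ends outside it. The sample is the last point of the segment in $K$, which bisection locates at one query per bit. The output $\emptyset$ denotes failure and counts towards the variation distance.

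**Definition 1.** Put $\kappa=S/(\sqrt{2\pi}\,V)$. A *scale* for $K$ is a number $\sigma_0$ with $1/12\le\kappa\sigma_0\le1/3$.

**Definition 2.** For $v\ne0$, let $P_v$ be the orthogonal projection of $K$ onto $v^\perp$, and let $m_v$ be the uniform probability measure on $P_v$. For $y\in P_v$, let $\ell(y)=\ell_v(y)$ be the length of the interval $\{t:y+tv\in K\}$, and let $e_v(y)$ be the last point of $K$ on this line. Put $h(v)=\|v\|\,\mathrm{vol}(P_v)/V$.

The function $\ell$ is concave, and Fubini's theorem gives $\int\ell\,dm_v=1/h(v)$.

## 2 Sampling the Surface at a Dimension-Free Cost

Let $\beta=2+\log\log(4R/r)$.

**Theorem 1.** *Let $K$ be any convex body.*

1. *The output of* Dsample *is within variation distance $\epsilon$ of $\tilde\lambda$.*
2. *Step 1, which need be run only once for $K$, makes $O(\beta\log(\beta/\epsilon))$ calls. Step 2 makes $O(1/\epsilon)$ calls in expectation.*

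### 2.1 Algorithm Dsample

**Algorithm 1** (Dsample)

1. Find a scale $\sigma_0$, with failure probability at most $\epsilon/4$ (Lemma 3).
2. Run Dtry$(\epsilon\sigma_0)$ until it returns a segment, and output that segment. Give up after $\lceil14\epsilon^{-1}\log(4/\epsilon)\rceil$ trials.

**Algorithm 2** (Dtry$(\sigma)$, the diffusion step of [22])

1. Draw $x$ from $\mathcal B$ and $v$ from $\gamma=\mathcal N(0,\sigma^2I)$.
2. Return $[x,x+v]$ if $x+v\notin K$, and $\emptyset$ otherwise.

### 2.2 Correctness

We use three lemmas, which are proved in Section 2.4. The first is classical [4, 2].

**Lemma 1.** *Let $\mu$ be a probability measure with a log-concave density. Let $f$ be bounded, positive and concave on the interior of its support, with mean $\bar f$. Then for all $u>0$,*
$$\mu(f<u\bar f)\le u,\qquad \mu(f\ge u\bar f)\le2e^{-u/2},\qquad \mathrm{Var}_\mu f\le\bar f^{\,2}.$$

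Put $\delta=\kappa\sigma$, and define a measure on chords by
$$\nu(dv,dy)=h(v)\,m_v(dy)\,\gamma(dv).$$
In Dtry, write $x=e_v(y)-uv$ with $y\in P_v$ and $0\le u\le\ell(y)$. Since $dx=\|v\|\,du\,dy$, the law of $(v,y,u)$ is
$$\nu(dv,dy)\,\mathbf 1[0\le u\le\ell(y)]\,du.\tag{1}$$
The trial succeeds exactly when $u<1$. So the law of $(v,y)$, restricted to success, is $\min(1,\ell)\,\nu$.

**Lemma 2.** *The image of $\nu$ under $(v,y)\mapsto e_v(y)$ is $\delta\tilde\lambda$. Moreover $\mathbb E h^2\le\pi\delta^2/2$, and $(\mathbb Eh^q)^{1/q}\le2\delta\sqrt q$ for $q\ge1$.*

**Lemma 3.** *A scale can be found with probability $1-\eta$ using $O(\beta\log(\beta/\eta))$ calls.*

**Proof of part 1 of Theorem 1.** By Lemma 1, $m_v(\ell<u)\le u\,h(v)$. The mass of $\nu$ that one trial misses is therefore
$$\int(1-\ell)_+\,d\nu=\mathbb E\Big[h(v)\int_0^1m_v(\ell<u)\,du\Big]\le\tfrac12\mathbb Eh^2\le\tfrac\pi4\delta^2 .$$
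Hence the success probability $p(\sigma)$ satisfies
$$\delta-\tfrac\pi4\delta^2\le p(\sigma)\le\delta,\tag{2}$$
and a successful trial is within variation distance $\pi\delta/4$ of $\tilde\lambda$.

If $\sigma_0$ is a scale, then $\epsilon/12\le\delta\le\epsilon/3$. The distance is then below $\epsilon/2$, and $p\ge\epsilon/14$. Failure of step 1 and giving up each add at most $\epsilon/4$. □

### 2.3 Complexity

**Proof of part 2 of Theorem 1.** Lemma 3 covers step 1. If $\sigma_0$ is a scale, step 2 takes at most $14/\epsilon$ trials on average, each of two calls. Because the number of trials is capped, the remaining case adds $O(\log(4/\epsilon))$ to the expectation. □

### 2.4 Proofs of the Lemmas

**Proof of Lemma 1.** By Prékopa's theorem, $-\log\mu(f>u)$ is convex in $u\ge0$, and it vanishes at $0$. Thus $f$ has the law of $\varphi(E)$, where $E$ is a standard exponential variable and $\varphi\ge0$ is concave and nondecreasing. Jensen's inequality gives $\varphi(1)\ge\bar f$, so $\varphi(u)\ge u\bar f$ for $u\le1$. The first bound follows from $\mathbb P(E<u)\le u$.

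The function $t\mapsto\bar ft-\varphi(t)$ changes sign at most once, from negative to positive, and its value at $E$ has mean zero. For differentiable convex $\Psi$, the function $\Psi'\circ\varphi$ is nondecreasing. Therefore
$$\mathbb E\Psi(\bar fE)-\mathbb E\Psi(\varphi(E))\ge\mathbb E\big[\Psi'(\varphi(E))\,(\bar fE-\varphi(E))\big]\ge0 .$$
Taking $\Psi(t)=e^{t/(2\bar f)}$ and $\Psi(t)=t^2$ gives the other two bounds. □

**Proof of Lemma 2.** Let $\mathbf n$ be the outer unit normal, which exists almost everywhere on $\partial K$. By Cauchy's projection formula, for Borel $\Delta\subseteq\partial K$,
$$h(v)\,m_v(e_v\in\Delta)=\frac1V\int_\Delta\langle v,\mathbf n\rangle_+ .$$
Since $\mathbb E\langle v,\mathbf n\rangle_+=\sigma/\sqrt{2\pi}$, the first claim follows. Also $h(v)=\frac1{2V}\int_{\partial K}|\langle v,\mathbf n\rangle|$. Minkowski's inequality gives $(\mathbb Eh^q)^{1/q}\le\delta\sqrt{\pi/2}\,(\mathbb E|g|^q)^{1/q}$ for a standard normal $g$, which implies the moment bounds. □

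**Proof of Lemma 3.** Inequality (2) holds for every $\sigma$, and $p$ is nondecreasing because $K$ is convex. The identity $d\cdot V=\int_{\partial K}\langle x,\mathbf n\rangle$ gives $d/R\le S/V\le d/r$. So $\sigma_-=r/(2d)$ and $\sigma_+=R/d$ satisfy
$$\kappa\sigma_-\le1/3,\qquad\kappa\sigma_+\ge1/6 .$$
Estimate $p$ at $\sigma=\sqrt{\sigma_-\sigma_+}$ to within $0.02$. If the estimate is at least $0.2$, then $\kappa\sigma\ge0.18$ and we replace $\sigma_+$ by $\sigma$. Otherwise $p(\sigma)<0.22<1/3-\pi/36$, so $\kappa\sigma<1/3$ and we replace $\sigma_-$ by $\sigma$.

After $O(\beta)$ rounds, $\sigma_+\le2\sigma_-$, and then $\sigma_-$ is a scale. By Hoeffding's inequality, $O(\log(\beta/\eta))$ trials per round suffice. □

## 3 Sampling the Surface to High Accuracy

### 3.1 Preliminaries and Notation

Let $n=d-1$ and $L=\lceil C\log(d/\epsilon)\rceil$, with $C$ sufficiently large.

**Definition 3.** A convex body is *rounded* if its uniform measure has mean of norm at most $1/2$ and covariance between $I/2$ and $2I$. A *rounding* of $K$ is an invertible affine map $\Phi$ such that $\Phi K$ is rounded.

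A rounded body of dimension at most $d$ contains $B_{1/5}$ and lies in $B_{4d}$ [15]. With probability $1-e^{-L}$, the empirical mean and covariance of $O^*(d)$ uniform points give a rounding. This is Rudelson's theorem [23] in high-probability form, obtained by truncating with Borell's lemma and applying the matrix Chernoff bound [24].

An invertible affine map $\Phi$ takes parallel lines to parallel lines. It therefore identifies $P_v$ affinely with an orthogonal projection $P\subset\mathbb R^n$ of $\Phi K$. Under this identification, $m_v$ becomes the uniform measure $m$ on $P$, and $\ell$ remains concave. If $\Phi$ is a rounding, then $P$ is rounded. We use $\Phi$ only to move between chords; the measure $\nu$ and the values of $\ell$ always refer to the original body.

For $z\in\mathbb R^n$ and $T>0$, define the probability measure
$$m_{z,T}(dy)\propto e^{-\|y-z\|^2/(2T)}\,m(dy).$$
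It is the conditional law of $X\sim m$ given $X+\sqrt T g=z$, where $g$ is an independent standard Gaussian vector. Let $Q_T$ be the Markov kernel that takes $y$, draws $z\sim\mathcal N(y,TI)$, and then draws a point from $m_{z,T}$. It is reversible with respect to $m$.

Fix a parameter $1\le k\le\sqrt d$ and set
$$J=12L^2,\qquad T_j=k^{-2}e^{-j/(2L)},\qquad Q=\frac1{J+1}\sum_{j=0}^JQ_{T_j},\qquad N=4(J+1)L .$$
Finally, let $b=\min\{1,\ell,(65-\ell)_+\}$. This function equals $1$ when $1\le\ell\le64$.

### 3.2 Algorithm Rsample

**Theorem 2.** *Let $K$ be any convex body and $1\le k\le\sqrt d$.*

1. *The output of* Rsample *is within variation distance $\epsilon$ of $\tilde\lambda$.*
2. *For $k=\sqrt d$, it makes $O^*(\sqrt d)$ calls in expectation.*
3. *If a rounding is supplied, then for every $k$ it makes $O^*(k)$ calls to $\mathcal B$ and $O^*(d^2/k^3)$ membership queries in expectation.*

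*These counts exclude step 1, which need be run only once for $K$ and makes $O(\beta(L+\log\beta))$ calls.*

Let $c_0$ be a sufficiently small absolute constant.

**Algorithm 3** (Rsample)

1. Find a scale $\sigma_0$, with failure probability at most $e^{-L}$. Set $\sigma=c_0\sigma_0/(kL^3)$.
2. Run Rtry$(\sigma)$ until it succeeds, and output its result. Give up after $\lceil48NkL^4/c_0\rceil$ trials.

**Algorithm 4** (Rtry$(\sigma)$)

1. Draw $x,v$ as in Dtry. If $x+v\in K$, return $\emptyset$.
2. Toss a fair coin. On heads, return $[x,x+v]$ with probability $1/N$, and $\emptyset$ otherwise.
3. If $x-64v\in K$, return $\emptyset$.
4. Unless a rounding is supplied, estimate one from $O^*(d)$ fresh points. Let $y_0\in P$ represent the line $x+\mathbb Rv$.
5. Draw $y\sim Q(y_0,\cdot)$, and then draw $y_1,\dots,y_N$ independently from $Q(y,\cdot)$.
6. Mark each $i\in\{1,\dots,N\}$ independently with probability $b(y_i)$. Let $H$ be the first marked index, or $N$ if there is none.
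7. Return $e_v(y)$ with probability $(1-\ell(y))_+\,H/N$, and $\emptyset$ otherwise.

Steps 5–7 are carried out approximately, using Lemma 5 below. The version in which they are exact is called the *ideal* trial.

### 3.3 Correctness

The first lemma says that, from almost every short chord, $Q$ has a fair chance of reaching a chord of moderate length. The second implements $Q$. Both are proved in Section 3.5.

**Lemma 4.** *There is an absolute constant $C_0$ such that, if $P$ is rounded and $\int\ell\,dm\ge C_0kL^{5/2}$, then*
$$m\Big(\ell<1,\ Qb<\frac1{4(J+1)}\Big)=O(L^2e^{-L}).$$

**Lemma 5.** *Let $e^{-7L}\le T\le1$. There is a procedure that, given $z$, makes at most $O^*(d^2T+d)$ membership queries on every execution. It either fails or returns a point $y\in P$, together with a point of $K$ on the corresponding line. If $\Phi$ is a rounding and $z=X+\sqrt Tg$ with $X\sim m$, then the variation distance between the law of $y$ given $z$ and $m_{z,T}$ has expectation $O(e^{-L})$.*

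**Proof of part 1 of Theorem 2.** Assume that $\sigma_0$ is a scale, so that
$$\frac{c_0}{12kL^3}\le\delta\le\frac{c_0}{3kL^3}.$$
The map $\Phi$ is computed from fresh points, so we may regard it as drawn in advance and condition on it. Suppose it is a rounding.

*The ideal trial.* Step 2 returns chords with law $\frac1{2N}\min(1,\ell)\,\nu$. In the coordinates of (1), step 4 is reached when the coin shows tails and $\ell-64<u<1$. Integrating over $u$ shows that $(v,y_0)$ has the sub-probability law $\frac12b\,\nu$. By reversibility, $(v,y)$ has the law $\frac12(Qb)\,\nu$.

Given $y$, each index is marked with probability $\rho=Qb(y)$, so
$$\rho\,\mathbb E[H\mid v,y]=1-(1-\rho)^N .$$
Adding the contributions of steps 2 and 7, the returned chord has the law
$$\frac1{2N}\Big[1-(1-\ell)_+(1-Qb)^N\Big]\,\nu.\tag{3}$$

By Cauchy–Schwarz and Lemma 2 with $q=2L$,
$$\nu(h>8\delta\sqrt L)\le(\mathbb Eh^2)^{1/2}\,\mathbb P(h>8\delta\sqrt L)^{1/2}\le2\delta e^{-L}.$$
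For all other $v$ we have $\int\ell\,dm=1/h(v)\ge C_0kL^{5/2}$, provided $c_0$ is small. Lemma 4 then shows that $(1-\ell)_+(1-Qb)^N\le e^{-L}$ outside a set of $m$-measure $O(L^2e^{-L})$. By (3) and Lemma 2, the law of the returned point differs from $\frac\delta{2N}\tilde\lambda$ by total mass $O(L^2e^{-L}\delta/N)$.

*The implemented trial.* Given $v$, each of the $N+1$ inputs to $Q$ in the ideal trial has a law bounded by $h(v)\,m$. By Lemma 5, we can couple the two trials so that their draws from $Q$ disagree with probability $O(N\delta e^{-L})$.

Starting from a point $x'$ of a chord, bisection approximates $\min(\ell,65)$ from above to within $e^{-L}$ in $O(L)$ queries. The probabilities in steps 6 and 7 are $1$-Lipschitz in $\ell$, so this adds $O(N\delta e^{-L})$ to the chance of disagreement. When step 7 accepts, $\ell(y)<1$, and $[x',x'+v]$ is the required segment. The event that step 4 is reached and $\Phi$ is not a rounding has probability at most $\delta e^{-L}$.

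Since $N=O(L^3)$, the implemented trial returns a point whose law differs from $\frac\delta{2N}\tilde\lambda$ by total mass $\frac\delta{2N}\,O(L^6e^{-L})$. It therefore succeeds with probability at least $\delta/(4N)$, and on success it is within $O(L^6e^{-L})$ of $\tilde\lambda$. Giving up and failure of step 1 each add at most $e^{-L}$. By the choice of $L$, the total is at most $\epsilon$. □

### 3.4 Complexity

**Proof of parts 2 and 3 of Theorem 2.** If $\sigma_0$ is a scale, the expected number of trials is at most $4N/\delta=O^*(k)$. Steps 1–3 make at most three calls per trial. By Lemmas 1 and 2, a trial reaches step 4 with probability at most
$$\nu(\ell<65)\le65\,\mathbb Eh^2=O(\delta^2).$$
By Wald's identity, step 4 is reached $O(N\delta)=O(1/k)$ times in expectation.

Each time, steps 5–7 make $O^*(d^2/k^2+d)=O^*(d^2/k^2)$ membership queries, by Lemma 5. Step 4 makes $O^*(d)$ calls to $\mathcal B$ if no rounding is supplied. The expected totals are thus $O^*(k+d^2/k^3)$ queries and $O^*(k+d/k)$ calls to $\mathcal B$, with the term $d/k$ absent when a rounding is supplied. Since $k\le\sqrt d$, both claims follow.

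Every execution makes at most $\mathrm{poly}(d,L)$ calls after step 1. So the event that $\sigma_0$ is not a scale adds only $O(1)$ to these expectations. □

### 3.5 Proofs of the Lemmas

We use the following known results.

**Fact 1** (Klartag [16]; Bobkov and Ledoux [5]). A log-concave probability measure $\mu$ on $\mathbb R^{2n}$ with covariance at most $2I$ has Poincaré constant $\psi^2\le C\log(2n)$. Every $1$-Lipschitz $f$ with mean zero satisfies $\int e^{f/\psi}d\mu\le3$.

**Fact 2** (McCann [21]). Let $\xi_0,\xi_1$ have densities $\rho_0,\rho_1$ and finite second moments, and let them be optimally coupled for quadratic cost. For $0<s<1$, the vector $\xi_s=(1-s)\xi_0+s\xi_1$ has a density $\rho_s$ with $\rho_s(\xi_s)\le\rho_0(\xi_0)^{1-s}\rho_1(\xi_1)^s$ almost surely. In particular, if $\mu$ is log-concave and the laws of $\xi_0,\xi_1$ are at most $A\mu$, then so is the law of $\xi_s$.

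**Fact 3** (stochastic localization [11, 10]). Let $X\sim m$ and $\theta_t=tX+W_t$, where $W$ is an independent Brownian motion. Given $(\theta_s)_{s\le t}$, the law of $X$ is $m_{\theta_t/t,\,1/t}$. There is a Brownian motion $\tilde W$ in this filtration such that, for bounded $f$,
$$d\,\mathbb E[f(X)\mid\theta_t]=\langle\mathrm{Cov}(f(X),X\mid\theta_t),\,d\tilde W_t\rangle .$$

**Fact 4** ([8, Theorem 3]). Let $\mu$ be $(1/T)$-strongly log-concave. From $y$, draw $w\sim\mathcal N(y,aI)$, and then draw $y'$ with law proportional to $e^{-\|y'-w\|^2/(2a)}\mu(dy')$. This step multiplies relative entropy with respect to $\mu$ by at most $(1+a/T)^{-2}$.

**Proof of Lemma 4.** Write $\bar\ell=\int\ell\,dm$ and $M_T(z)=\int\ell\,dm_{z,T}$. By the Brascamp–Lieb inequality, $m_{z,T}$ has covariance at most $TI$. Lemma 1 and Cauchy–Schwarz then give
$$\|\mathrm{Cov}_{m_{z,T}}(\ell(y),y)\|\le\sqrt T\,M_T(z).\tag{4}$$
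This covariance equals $T\,\nabla M_T(z)$, so $\log M_T$ is $T^{-1/2}$-Lipschitz.

In the setting of Fact 3, put $z_j=T_j\theta_{1/T_j}$ and $F_j=M_{T_j}(z_j)$. Given $X$, the law of $z_j$ is $\mathcal N(X,T_jI)$. We show that when $\ell(X)<1$, the sequence $F_j$ almost always visits $[4,16]$.

*Step 1: $\mathbb P(F_0<4)\le e^{-L}$.* Let $\mu=m\otimes\mathcal N(0,I)$. In Fact 1 we have $\psi=O(\sqrt L)$.

We first bound a transportation distance. If a probability measure $\mu'$ is at most $e^A\mu$, then Fact 1 and Jensen's inequality give $\int f\,d\mu'\le\psi(A+2)$ for every $1$-Lipschitz $f$ of $\mu$-mean zero. By Kantorovich duality, any two such measures can be coupled at expected distance at most $2\psi(A+2)$. Half of their mass can therefore be matched at distance at most $4\psi(A+2)$. The unmatched parts, once normalized, are at most $e^{A+1}\mu$, so we can repeat. For $A=L$ this gives a coupling with mean squared distance at most
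$$\sum_{i\ge0}2^{-i-1}\,16\psi^2(L+2+i)^2\le D^2/4,\qquad\text{where }D=CL^{3/2}.$$

Now suppose that $\mathcal E=\{(X,g):M_{T_0}(X+g/k)<4\}$ has $\mu(\mathcal E)>e^{-L}$. Couple $(X,g)\sim\mu(\cdot\mid\mathcal E)$ and $(X',g')\sim\mu$ optimally for quadratic cost. The two pairs are within distance $D$ with probability at least $3/4$. By Lemma 1, $\ell(X')\ge\bar\ell/2$ with probability at least $1/2$. So both events hold with probability at least $1/4$.

Let $(X_s,g_s)$ be the interpolant at $s=1/(2kD)$. When both events hold, $X_s+g_s/k$ is within $1/k$ of $X+g/k$. The Lipschitz bound and the concavity of $\ell$ then give
$$M_{T_0}(X_s+g_s/k)\le4e,\qquad\ell(X_s)\ge\frac{\bar\ell}{4kD}\ge24eL,$$
if $C_0$ is large. Hence $(X_s,g_s)$ lies in
$$\mathcal E'=\{(X,g):\ell(X)\ge6L\,M_{T_0}(X+g/k)\}$$
with probability at least $1/4$.

Lemma 1, applied to each $m_{z,T_0}$, gives $\mu(\mathcal E')\le2e^{-3L}$. By Fact 2, the law of $(X_s,g_s)$ is at most $e^L\mu$. Thus $1/4\le2e^{-2L}$, a contradiction.

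*Step 2: $\mathbb P(F_{j+1}<F_j/4)\le e^{-L}$ for each $j<J$.* By Fact 3, (4) and Itô's formula, $F_{j+1}/F_j=\exp(Y-[Y]/2)$. Here $Y$ is the increment of a continuous martingale, and its quadratic variation satisfies
$$[Y]\le\int_{1/T_j}^{1/T_{j+1}}\frac{dt}t=\frac1{2L}.$$
The exponential martingale inequality gives $\mathbb P(Y\le-1)\le e^{-L}$. Outside this event, the ratio is at least $e^{-5/4}>1/4$.

*Step 3: $\mathbb P(\ell(X)<1,\ F_J\ge4)=O(e^{-L})$.* Draw $X'\sim m_{z_J,T_J}$, independently of $X$ given $z_J$. On the event in question, Lemma 1 gives $\ell(X')\ge2$ with conditional probability at least $1/2$. In that case $2X-X'\notin P$, since otherwise concavity would force $\ell(X)\ge1$.

Put $\rho=e^{-2L}$. We have $(1-5\rho)P+B_\rho\subseteq P$ and $\mathbb E\|X-X'\|^2\le4nT_J$, where $T_J\le e^{-6L}$. Hence
$$\mathbb P(2X-X'\notin P)\le5n\rho+4nT_J/\rho^2=O(e^{-L}).$$

*Conclusion.* Outside an event of probability $O(L^2e^{-L})$, if $\ell(X)<1$ then there is a last $j$ with $F_j\ge4$, and it satisfies $j<J$ and $F_j\le4F_{j+1}<16$. For this $j$, Lemma 1 gives $m_{z_j,T_j}(\ell<1)\le1/4$, and Markov's inequality gives $m_{z_j,T_j}(\ell>64)\le1/4$. So $\int b\,dm_{z_j,T_j}\ge1/2$.

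For all $y$ outside a set of $m$-measure $O(L^2e^{-L})$, the exceptional event has probability at most $1/2$ given $X=y$. If also $\ell(y)<1$, then
$$(J+1)\,Qb(y)=\mathbb E\Big[\sum_j\int b\,dm_{z_j,T_j}\ \Big|\ X=y\Big]\ge\frac14 .\qquad\square$$

For Lemma 5 we need a version of the sampler of [13] (see also [12]). We include a proof because our function values are inexact.

**Lemma 6.** *Let $U:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz, let $0<\eta\le1/2$, and put $A=C\log((2+G^2T)/\eta)$. The law $\mu\propto e^{-U(y)-\|y-z\|^2/(2T)}dy$ can be sampled within variation distance $\eta$ using at most $O((1+G^2T)A^3)$ evaluations of $U$, each with additive error at most $e^{-A}$.*

**Proof.** By mollifying, we may assume that $U$ is smooth. Start from $\mathcal N(z,TI)$. Its relative entropy with respect to $\mu$ is $\log\mathbb Ee^{-(U-\mathbb EU)}\le G^2T/2$, by Gaussian concentration. Take $a=T/(2A(1+G^2T))$. By Fact 4 and Pinsker's inequality, $O(AT/a)$ exact steps reach variation distance $\eta/2$.

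Each step requires a draw from a law proportional to $e^{-U}\Gamma$, where $\Gamma$ is an explicit Gaussian with covariance at most $aI$. Let $\Omega=\{|U-\int U\,d\Gamma|\le1\}$. Since $G^2a\le1/(2A)$, Gaussian concentration gives $\Gamma(\Omega^c)\le2e^{-A}$. By Cauchy–Schwarz, the desired law gives $\Omega^c$ mass $O(e^{-A/2})$.

Draw $y^\circ\sim\Gamma$. Then repeatedly propose $y\sim\Gamma$ and accept it with probability $\min\{1,e^{U(y^\circ)-U(y)-2}\}$, giving up after $CA$ proposals. When $y^\circ,y\in\Omega$, the exponential lies in $[e^{-4},1]$. So if $y^\circ\in\Omega$, the accepted point has a law proportional to $e^{-U}\Gamma$ on $\Omega$, and it falls outside $\Omega$ with probability $O(e^{-A})$. Giving up has probability $O(e^{-A})$, and inexact values change each decision with probability $O(e^{-A})$.

The error per step is thus $O(e^{-A/2})$, and its sum over all steps is at most $\eta/2$. □

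**Proof of Lemma 5.** We impose the stated query bound as a hard limit, so it remains to treat the case where $\Phi$ is a rounding. Let $\|\cdot\|_P$ be the gauge of $P$, which is convex and $5$-Lipschitz. Put
$$\Lambda=2n+CL^{3/2}\sqrt{n/T},\qquad U(y)=\Lambda(\|y\|_P-1)_+ .$$
Let $\mu$ be the law in Lemma 6. Conditioned on $P$, it equals $m_{z,T}$.

*The mass of $P$.* By Prékopa's theorem,
$$Z(s)=\int_{sP}e^{-\|y-z\|^2/(2T)}dy=s^n\int_Pe^{-\|sy-z\|^2/(2T)}dy$$
is log-concave in $s>0$. Differentiating gives
$$(\log Z)'(1)=n+T^{-1/2}\,\mathbb E[\langle g,X\rangle\mid z].$$
By Borell's lemma,
$$(\mathbb E|\langle g,X\rangle|^L)^{1/L}\le\sqrt L\,(\mathbb E\|X\|^L)^{1/L}=O(L^{3/2}\sqrt n).$$
By the inequalities of Jensen and Markov, $(\log Z)'(1)\le\Lambda/2$ except with probability $e^{-L}$ over $z$. For such $z$,
$$\int e^{-U(y)-\|y-z\|^2/(2T)}dy=\int_0^\infty\Lambda e^{-\Lambda u}Z(1+u)\,du\le2Z(1),$$
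which says that $\mu(P)\ge1/2$.

*Evaluating the gauge.* Let $w$ be the unit vector along which $\Phi K$ is projected. Then $\|y\|_P=\min_t\|y+tw\|_{\Phi K}$. By homogeneity take $\|y\|=1$, so that the minimum is attained with $|t|\le20d$. The function being minimized is convex and $5$-Lipschitz, and bisection finds its values to accuracy $\eta'=e^{-CL}$ in $O(L)$ queries.

Apply ternary search. By convexity, an erroneous comparison raises the minimum over the retained interval by at most $2\eta'$. So $O(L^2)$ queries give $\|y\|_P$, and a value of $t$ that nearly attains it, to accuracy $e^{-C'L}\|y\|$ for any fixed $C'$. If $\|y\|_P\le1-e^{-2L}$, then this $t$ has $y+tw\in\Phi K$, which one more query confirms. We call $y$ *certified* when this query succeeds.

*The procedure.* Run Lemma 6 independently $2L$ times, with $G=5\Lambda$ and $\eta=e^{-2L}$, and return the first certified point. Since $G^2T=O(n^2T+nL^3)$ and $A=O(L)$, the query bound holds.

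Each Gaussian $\Gamma$ in Lemma 6 is centred on the segment from $z$ to the current noisy point. So every evaluation point has norm at most $\|z\|$ plus the total length of the Gaussian increments drawn. By Markov's inequality, this is below $e^{3L}$ except with probability $O(e^{-L})$, and then all evaluations are accurate enough.

Replacing the $2L$ draws by exact ones costs $2Le^{-2L}$ in variation distance. If $\mu(P)\ge1/2$, all of them miss $P$ with probability at most $2^{-2L}$. The first to hit $P$ has law $m_{z,T}$, and it is certified unless it lies outside $(1-e^{-2L})P$. Since $m_{z,T}$ averages to $m$, this last event has average probability at most $ne^{-2L}$. □

### 3.6 Extensions

The black box can be removed by taking $k=1$. Call a point *warm* if its density is at most twice the uniform density on $K$. For a rounded body, a warm point can be turned into a point within variation distance $\eta$ of uniform using $d^2\,\mathrm{polylog}(d/\eta)$ expected membership queries ([17, Theorem 3]; see also [19, Theorem 4.2]).

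**Corollary 1.** *Given a rounding of $K$, a scale and one warm point, $\tilde\lambda$ can be sampled within variation distance $\epsilon$ using $O^*(d^2)$ expected membership queries and no calls to $\mathcal B$.*

**Proof.** With $k=1$, Rsample makes at most $O^*(1)$ trials, each using one interior point. A trial fails with probability at least $1-\delta\ge1/2$. So if its point is uniform, that point is warm conditionally on failure. Apply the interior sampler to the given point to start the first trial, and to the point of each failed trial to start the next.

Choose $\eta$ to be $\epsilon$ divided by the maximum number of trials. With probability $1-\epsilon$, this process agrees under a coupling with one in which every point is exactly uniform given the earlier failures. The latter has the output law of Rsample, and its expected cost is at most some $B=O^*(d^2)$.

Abort after $B/\epsilon$ queries. The error is then at most $3\epsilon$, and the expected cost is at most $2B$. Finally, replace $\epsilon$ by $\epsilon/3$. □

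## 4 A Lower Bound

**Theorem 3.** *For all sufficiently large $d$ there is a polytope $K_0$, with $B_{1/d}\subseteq K_0\subseteq B_{\sqrt d}$, that has the following property. Let $\epsilon\le1/16$. Any algorithm that samples the surface of every orthogonal image of $K_0$ within variation distance $\epsilon$ makes, on one of them, at least*
$$c\,\min\{1/\epsilon,\ (d/\log d)^{1/4}\}$$
*calls in expectation.*

All these bodies have the same volume and surface area, so the bound holds even if a scale is supplied.

### 4.1 Preliminaries and Notation

With $n=d-1$, let
$$K_0=\{(u,t)\in[-1,1]^n\times\mathbb R:\ |t|\le(1-|u_1|)/n\}.$$
The region $|u_1|>1-s$ holds a fraction of order $s$ of the surface, but only a fraction $s^2$ of the volume. We show that a fast algorithm cannot produce a typical point of this region until $\mathcal B$ has supplied a point near it.

An algorithm for one value of $\epsilon$ also works for all larger values. So we may assume $\epsilon\ge C_2(\log n/n)^{1/4}$. In this section, put
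$$N=\lceil\epsilon^{-2}\rceil,\qquad\tau=C_1N\log n/n .$$
Here $C_1$ is a large constant and $C_2$ is much larger still, so that $\tau\sqrt N/\epsilon\le3C_1C_2^{-4}$ is as small as we need.

**Definition 4.** A vector $u\in[-1,1]^n$ is *typical* if at least $(n-1)\tau/2$ of the coordinates $u_2,\dots,u_n$ exceed $1-\tau$ in absolute value.

**Lemma 7.** *Let $0\le j\le N$. Let $(u^i,t^i)$, $1\le i\le j$, be independent uniform points of $K_0$, and let $g^1,g^2$ be independent standard Gaussian vectors in $\mathbb R^n$. With probability at least $1-2e^{-4N}$, for every typical $u\in\mathrm{span}(u^1,\dots,u^j,g^1,g^2)$ there is an $i\le j$ with $|u_1|\le|u^i_1|+8\epsilon$.*

### 4.2 Proofs

**Proof of Theorem 3.** Let $K=\{(Ou,t):(u,t)\in K_0\}$, where $O$ is a Haar-distributed orthogonal matrix. Let $q$ be the expected number of calls, averaged over $O$. We may assume $q\le1/\epsilon$.

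The facets $|t|=(1-|u_1|)/n$ have total area at least $2^{n+1}$, and on them $u$ is uniform in the cube. The other facets have total area at most $2^n$. By Chebyshev's inequality, a uniform point of the cube is typical with probability at least $3/4$, independently of $u_1$. So the event
$$\mathcal E=\{u\text{ is typical and }|u_1|>1-8\epsilon\}$$
has surface probability at least $\frac23\cdot\frac34\cdot8\epsilon=4\epsilon$. The output must lie in $\mathcal E$ with probability at least $3\epsilon$. By Markov's inequality, it does so within $N$ calls with probability at least $2\epsilon$.

Fix the internal randomness of the algorithm, an integer $j\le N$ and a string $\omega\in\{0,1\}^N$. Simulate the algorithm on the first $j$ samples $(Ou^i,t^i)$, reading the answers to membership queries from $\omega$. If it does not return a segment within $N$ calls using these samples, substitute a fixed segment.

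The resulting segment depends only on the $j$ samples. Its projection to $\mathbb R^n$ lies in $\mathrm{span}(Ou^1,\dots,Ou^j)\oplus\Pi$, where $\Pi$ is a two-dimensional subspace determined by those samples and orthogonal to every $Ou^i$. Given $(u^i,t^i,Ou^i)_{i\le j}$, the plane $O^{-1}\Pi$ is uniformly distributed among the planes orthogonal to $u^1,\dots,u^j$. So, jointly with the $u^i$, the subspace $\mathrm{span}(u^1,\dots,u^j)\oplus O^{-1}\Pi$ has the law of the span in Lemma 7.

Take a union bound over $j$ and $\omega$. The conclusion of Lemma 7 then holds for all these subspaces, except with probability $(N+1)2^N\cdot2e^{-4N}\le\epsilon$. Every true execution with at most $N$ calls is one of the simulations, with $j$ equal to the number of samples it draws.

Consequently, with probability at least $\epsilon$, the algorithm draws a sample with $|u_1^i|>1-16\epsilon$. Each call to $\mathcal B$ produces such a sample with probability $256\epsilon^2$, whatever has happened before. Hence $256\epsilon^2q\ge\epsilon$, that is, $q\ge1/(256\epsilon)$. □

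**Proof of Lemma 7.** Form the matrix with columns $u^1,\dots,u^j,g^1,g^2$. Its rows $2,\dots,n$ are independent copies of a vector $\xi$ with independent coordinates, of which $j$ are uniform on $[-1,1]$ and two are standard normal. Let $\hat{\mathbb P}$ be the empirical measure of these rows.

The sets $\{|\langle a,\xi\rangle|>s\}$ form a class of VC dimension $O(N)$. By the relative Vapnik–Chervonenkis inequalities [7, Theorem 5.1], with probability at least $1-e^{-4N}$ every such set $\Delta$ satisfies
$$\mathbb P(\Delta)\le2\hat{\mathbb P}(\Delta)+\tau/100,\qquad\hat{\mathbb P}(\Delta)\le2\mathbb P(\Delta)+\tau/100,$$
provided $C_1$ is large. With probability at least $1-e^{-4N}$, the first row has norm at most $3\sqrt N$. Assume that both events hold.

Let $a$ be the coefficient vector of a typical $u$ in the span, and put $W=\langle a,\xi\rangle$. Then
$$\mathbb P(|W|>1)\le\tau/100,\qquad\mathbb P(|W|>1-\tau)\ge\tau/10.\tag{5}$$
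The density $p$ of $W$ is even and log-concave, so it is nonincreasing on $[0,\infty)$. By (5),
$$p(1-\tau)\ge0.045,\qquad p(1+\tau)\le0.005 .$$
The first of these gives $\mathrm{Var}\,W\ge0.02$, since $\tau$ is small.

Suppose that $W$ is a sum of two independent log-concave variables with standard deviations $s_1,s_2>0$. Their densities are unimodal and bounded by $1/s_1$ and $1/s_2$. The second density therefore has total variation at most $2/s_2$, and the convolution $p$ is $2/(s_1s_2)$-Lipschitz. Comparing $p(1-\tau)$ with $p(1+\tau)$ gives
$$s_1s_2\le100\tau.\tag{6}$$

Write $W$ as the sum of its uniform terms $a_i\xi_i$ and four independent Gaussian terms of equal variance. If no term carried more than a third of the variance, we could divide the terms into two groups each carrying at least a third. For small $\tau$ this contradicts (6). So some term carries more than a third, and it must be a uniform term $a_i\xi_i$ with $i\le j$.

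Applying (6) to this term and the remainder shows that the other coefficients have Euclidean norm $O(\tau)$. If $|a_i|>1$, the symmetry of the remainder gives $\mathbb P(|W|>1)\ge\frac12(1-1/|a_i|)$. So (5) implies $|a_i|\le1+\tau$. Taking the inner product of $a$ with the first row, we conclude that
$$|u_1|\le(1+\tau)|u_1^i|+O(\tau\sqrt N)\le|u^i_1|+8\epsilon .\qquad\square$$

## References

1. D. Applegate and R. Kannan, "Sampling and integration of near log-concave functions," *STOC*, 1991.
2. R. E. Barlow and F. Proschan, *Mathematical Theory of Reliability*, Wiley, 1965.
3. M. Belkin, H. Narayanan and P. Niyogi, "Heat flow and a faster algorithm to compute the surface area of a convex body," *Random Structures & Algorithms* 43 (2013), 407–428.
4. L. Berwald, "Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen," *Acta Math.* 79 (1947).
5. S. Bobkov and M. Ledoux, "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution," *Probab. Theory Related Fields* 107 (1997).
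6. C. G. E. Boender et al., "Shake-and-bake algorithms for generating uniform points on the boundary of bounded polyhedra," *Oper. Res.* 39 (1991), 945–954.
7. S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.* 9 (2005).
8. Y. Chen, S. Chewi, A. Salim and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," *COLT*, 2022.
9. A. B. Dieker and S. Vempala, "Stochastic billiards for sampling from the boundary of a convex set," *Math. Oper. Res.* 40 (2015), 888–901.
10. A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inform. Theory* 68 (2022).
11. R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.* 23 (2013).
12. J. Fan, B. Yuan and Y. Chen, "Improved dimension dependence of a proximal algorithm for sampling," *COLT*, 2023.
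13. S. Gopi, Y. T. Lee and D. Liu, "Private convex optimization via exponential mechanism," *COLT*, 2022.
14. I. Janković, A. Chalkis, E. Tsigaridas and V. Fisikopoulos, "The Billiard Shake-and-Bake algorithm for uniform sampling on the boundary of convex polytopes," arXiv:2612.10874, 2026.
15. R. Kannan, L. Lovász and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.* 13 (1995).
16. B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.
17. Y. Kook, S. Vempala and M. Zhang, "In-and-Out: algorithmic diffusion for sampling convex bodies," arXiv:2405.01425, version of March 2026.
18. Y. T. Lee, R. Shen and K. Tian, "Structured logconcave sampling with a restricted Gaussian oracle," *COLT*, 2021.
19. Y. P. Liu, R. Peng, A. Stepin and C. Tang, "Near-optimal oracle bounds for isotropic rounding," arXiv:2610.06706, 2026.
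20. O. Mangoubi and A. Smith, "Rapid mixing of geodesic walks on manifolds with positive curvature," *Ann. Appl. Probab.* 28 (2018), 2501–2543.
21. R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.* 128 (1997).
22. H. Narayanan and P. Niyogi, "Sampling hypersurfaces through diffusion," *APPROX–RANDOM*, 2008.
23. M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.* 164 (1999), 60–72.
24. J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.* 12 (2012).
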